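# Mining top-*K* frequent itemsets from independent data streams: a short correctness proof and its limits

Claude

*Autonomous unpublished manuscript*

**Abstract** Wong and Fu state that their Chernoff-based Algorithm returns each top $K$ frequent itemset with limiting probability at least $(1-\delta)^2$. We give a short proof, with probability 1 in place of $(1-\delta)^2$. It assumes independent, identically distributed transactions over finitely many items, pruning by exact observed supports as in their definition, and an itemset of positive support that is not tied across the $K$-th place. The statement is false if such ties are allowed. It is also false, even without ties, if pruning uses only the counts stored in memory. For that version we recover the stated bound, for the same itemsets, by letting the reliability parameter shrink with the batch number and the number of itemsets.

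**Keywords** Data stream · Top $K$ frequent itemset mining · Strong law of large numbers · Probabilistic algorithm

## 1. Introduction

An algorithm that reads a stream of transactions in limited memory has to forget most of the itemsets it meets. If it is to report the most frequent ones, we need to know that it does not forget the wrong ones.

The Chernoff-based Algorithm of Wong and Fu (2006) reads the stream in batches of $R$ transactions. It keeps a pool of candidates, which it prunes by a test with reliability parameter $\delta$. The test is built on $s_K$, the $K$-th largest support observed. Their main result, Theorem 1 of that paper, is the following.

**Claim A:** Let $X$ be a top $K$ frequent $l$-itemset, and suppose that every $s_K$ exceeds $\ln(2/\delta)/(2R)$. Then, as the number of transactions tends to infinity, $X$ is returned with probability at least $(1-\delta)^2$.

Their argument uses four lemmas to estimate the chance that $X$ fails a test. We do not estimate this chance at all. An itemset that is dropped can come back, and finitely many lost occurrences do not matter in the limit.

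Throughout, transactions are independent and identically distributed (i.i.d.) over a finite set of items. We obtain three results.

(1) For pruning as Wong and Fu define it, by exact observed supports, we prove Claim A with probability 1 for every $X$ that is not tied across the $K$-th place (Theorem 1). The condition on $s_K$ is weakened to positivity of the support of $X$. The only tool is the strong law of large numbers.

(2) We do not prove Claim A without these qualifications, because it is then false. It fails for ties (Section 3.2). It also fails when pruning uses stored counts, even without ties (Theorem 2).

(3) For stored counts and the same itemsets as in (1), a change to the parameter of the test restores the bound $(1-\delta)^2$ (Theorem 3).

Only Sections 3 and 3.1 are needed for the short proof. We make no claims about memory usage.

## 2. Exact pruning versus stored pruning

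The pruning step can be read in two ways.

*Exact pruning* tests an itemset by its observed support in all $n$ transactions read so far. This is what Definition 1 of Wong and Fu (2006) prescribes. It is also the version treated in their proof, which regards pruning as the batch test with $n$ in place of $R$. It is an idealization, since it needs counts that the pool may not hold.

*Stored pruning* tests an itemset by its counter in the pool, which records only the occurrences since its latest insertion. This is the natural reading for an implementation that keeps nothing but the pool.

In both versions the output is determined by the stored counters, and an itemset loses its counter when it is removed.

## 3. Chernoff-based algorithm

Different itemset sizes are handled separately, so we fix $l$ and write "itemset" for "$l$-itemset". Let $0<\delta<1$. We use the following symbols.

| Symbol | Meaning |
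|---|---|
| $N$ | the number of itemsets, $N>K$ |
| $s(Z)$ | the true support of $Z$: the probability that a transaction contains $Z$ |
| $c_n(Z)$ | the count of $Z$ in the first $n$ transactions |
| $f_n(Z)$ | the counter of $Z$ in the pool $F$ at time $n$, or $0$ if $Z\notin F$ |
| $\lambda$ | $\ln(2/\delta)$ |
| $g(c)$ | $c-\sqrt{8\lambda c}$ |

The algorithm acts at the times $n=R,2R,\dots$

**Definition 1.** Given a value for each itemset, let $\kappa$ be the $K$-th largest value. An itemset *passes the test* if its value is at least $g(\kappa)$.

For counts in $n$ transactions, put $s_K=\kappa/n$. Then $g(\kappa)/n=s_K-2\sqrt{2s_K\lambda/n}$, which is the threshold of Wong and Fu. Since $g(\kappa)\le\kappa$, an itemset passes whenever fewer than $K$ itemsets have a larger value. Theorem 1 uses no other property of the test.

**Algorithm 1** (Wong and Fu, 2006). Start with $F=\emptyset$. For each batch, ending at time $n$:

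1. *Admission.* Apply the test to the counts within the batch. Insert each passing itemset that is not yet in $F$, with counter $0$.
2. *Update.* Increase the counter of each entry of $F$ by its count in the batch.
3. *Pruning.* If $|F|>n_0$, apply the test to the values $c_n$ (exact pruning) or $f_n$ (stored pruning), and remove the entries that fail.
4. *Output.* Return the entries of $F$ whose counter is exceeded by fewer than $K$ counters.

The capacity is $n_0=2\left[\binom{s_T}{l}+4\lambda\right]/s_K$, where $s_T$ is the maximum transaction size and $s_K$ comes from the first batch. Its value matters only in our counterexamples. Note that $f_n(Z)\le c_n(Z)$ always holds.

### 3.1. Analysis

**Definition 2.** An itemset $X$ is a *clear top $K$ itemset* if $s(X)>0$ and fewer than $K$ other itemsets have true support at least $s(X)$.

**Theorem 1.** *Let the transactions be i.i.d. over finitely many items, and let $X$ be a clear top $K$ itemset. With probability 1, Algorithm 1 with exact pruning returns $X$ at all sufficiently large times.*

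**Proof:** Call $Y$ *lower* if $s(Y)<s(X)$. Fewer than $K$ itemsets other than $X$ are not lower. By the strong law of large numbers, almost surely

$$c_n(X)-c_n(Y)\to\infty\quad\text{for each of the finitely many lower } Y. \tag{1}$$

Hence, from some time $t_1$ on, fewer than $K$ itemsets have a larger count than $X$, and pruning cannot remove $X$.

Each batch, independently, has probability $s(X)^R>0$ of containing $X$ in all its transactions. So almost surely there are infinitely many such batches, and one of them ends at a time $t_2>t_1$. No itemset has a larger count than $X$ in that batch. Thus $X$ is in the pool at time $t_2$, and it stays there forever.

From then on the counter of $X$ misses at most $t_2$ occurrences. For every lower $Y$,

$$f_n(X)-f_n(Y)\ \ge\ c_n(X)-c_n(Y)-t_2\ \to\ \infty. \tag{2}$$

So eventually fewer than $K$ counters exceed that of $X$, and $X$ is returned. □

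In particular, the probability that $X$ is returned at time $n$ tends to 1, for every $\delta$ and $R$. This remains true after conditioning on any event of positive probability.

The same proof gives the companion result on false positives (Theorem 2 of Wong and Fu) when there is no tie at the boundary.

**Corollary 1.** *Let the transactions be i.i.d. over finitely many items, and let the $K$-th and $(K+1)$-th largest true supports differ. With probability 1, the output of Algorithm 1 with exact pruning is eventually exactly the set of top $K$ itemsets.*

**Proof:** All $K$ top itemsets are clear, and every other itemset is lower than each of them. Apply (2) to each of the $K$. □

### 3.2. Discussion

*What Definition 2 leaves out.* A top $K$ itemset $X$ can fail to be clear in only two ways. The first is $s(X)=0$. Then fewer than $K$ itemsets have positive support, so $s_K=0$ almost surely, and the hypothesis of Claim A fails. The second is a tie that includes $X$ and spans positions $K$ and $K+1$.

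*Claim A is false for such ties.* Let $K=l=1$ and $R>\lambda$, and let each transaction be $\{a\}$ or $\{b\}$ with equal probability. Both items are top $K$ in the sense of Wong and Fu, and $s_K\ge 1/2>\lambda/(2R)$. Since $n_0>2$, pruning never occurs, and almost surely both items are admitted.

So $f_n(a)-f_n(b)$ differs from a simple symmetric random walk by an amount that is eventually constant. By the central limit theorem, the probability that $a$ is returned tends to $1/2$. This is less than $(1-\delta)^2$ for all $\delta\le0.29$.

One kind of tie is harmless. An itemset that almost surely occurs in the same transactions as $X$ always has the same count and counter as $X$. Such itemsets may be ignored in Definition 2, and the proof of Theorem 1 still applies.

*The earlier lemmas.* Lemma 1 of Wong and Fu (2006) bounds by $\delta$ the probability that, in a batch, $s_K\ge s+\sqrt{2s_K\lambda/R}$, where $s$ is the $K$-th largest true support. This does not hold in general. Take $K=l=1$, $R\ge8\lambda$, and $N$ items that occur independently with probability $1/2$. The inequality holds whenever $s_K=1$, and this has probability $1-(1-2^{-R})^N$, which tends to 1 as $N$ grows. Our proof needs no substitute for this lemma.

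## 4. Stored pruning

Under stored pruning, an itemset that comes back is tested by its new, small counter, and it may be removed again and again. We show that this defeats Claim A, and then we repair the algorithm.

Besides the Borel–Cantelli lemma, we use two classical facts.

- *Hoeffding's inequality* (Hoeffding, 1963). Consider a sum of $d$ independent variables, each confined to an interval of length $w$. For $x>0$, it exceeds its mean by at least $x$ with probability at most $e^{-2x^2/(dw^2)}$. The same bound holds for the lower tail.
- *The law of the iterated logarithm* (see Durrett, 2019). We need only its consequence that a simple symmetric random walk $S_n$ satisfies $\limsup S_n/\sqrt n=\infty$ almost surely.

### 4.1. A counterexample

**Theorem 2.** *Let $K=l=1$ and $\delta,\eta\in(0,1)$. For every sufficiently large $R$, there is an i.i.d. stream over finitely many items, with a unique most frequent item $a$, on which Algorithm 1 with stored pruning behaves as follows. With probability greater than $1/2-\eta$, every $s_K$ exceeds $\lambda/(2R)$ and yet $a$ is returned only finitely often.*

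For $\delta=0.05$ and $\eta=0.1$, the limiting probability of returning $a$ is therefore at most $0.6$, whereas Claim A gives $0.9025$.

**Proof:** Fix an integer $M>8+16\lambda$. Each transaction has two items. The first is $a$ with probability $p\in[1/2,3/4]$, and $b$ otherwise. The second is chosen independently and uniformly from $M$ *light* items. Every item has true support at least $1/M$. Every batch has $s_K\ge1/2$, so $n_0\le 8+16\lambda<M$.

Let $m_n$ be the largest counter at time $n$. Pruning does not change it.

*Step 1: The largest counter grows linearly.* Before each batch, select an entry with the largest counter; before the first batch, select $a$. The largest counter grows by at least the count of the selected item in the batch. Given the past, each transaction contains the selected item with probability at least $1/M$. So $m_n$ stochastically dominates a binomial variable with parameters $n$ and $1/M$, and

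$$\Pr[m_n<n/(2M)]\le e^{-n/(2M^2)}.$$

Let $A$ be the event that $m_n\ge n/(2M)$ at all times $n=R,2R,\dots$ Take $R>\lambda M$ so large that the sum of these bounds is at most $\eta/3$. Then $\Pr[A]\ge1-\eta/3$ for all $p$, and on $A$ every $s_K$ is at least $1/(2M)>\lambda/(2R)$.

*Step 2: Prunings are frequent.* Call a run of $M$ consecutive batches a *flood* if, for each $i$, every transaction of its $i$-th batch contains the $i$-th light item. A flood admits all $M>n_0$ light items, so a pruning occurs during it.

Disjoint runs are floods independently, each with probability $q=M^{-MR}$. The probability that $(t,t+\sqrt t\,]$ contains no flood is therefore at most $(1-q)^{\lfloor\sqrt t/(MR)\rfloor}$, which is summable over $t=R,2R,\dots$

Let $B$ be the event that this interval contains a flood for every time $t\ge T$. Choose $T$, independently of $p$, so that $\Pr[B]\ge1-\eta/3$. Take it also so large that $g(m)>\sqrt n$ whenever $n\ge T$ and $m\ge n/(2M)$.

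*Step 3: A late removal is final.* Let $E_a$ be the event that $a$ is absent from the pool just after a pruning at some time $t\ge T$. Define $E_b$ likewise. Suppose that $A$, $B$ and $E_a$ occur. At each later time $n$ up to and including the next pruning, the counter of $a$ is at most

$$n-t\le\sqrt t<g(m_n)\le m_n.$$

So $a$ is not returned at these times, and it is absent after the next pruning too. By induction it is never returned again.

*Step 4: A late removal is likely.* First let $p=1/2$, and suppose that $B$ occurs but neither $E_a$ nor $E_b$ does. Then $a$ and $b$ eventually stay in the pool, so their counters eventually differ from their counts by constants. At every late pruning both counters lie in $[g(m_n),m_n]$, so they differ by at most $\sqrt{8\lambda n}$.

On $B$, every large $n$ is within $\sqrt n$ of a pruning. Hence $c_n(a)-c_n(b)=O(\sqrt n)$. By the law of the iterated logarithm, this has probability 0. Thus $\Pr[E_a\cup E_b]\ge\Pr[B]$, and symmetry gives $\Pr[E_a]\ge1/2-\eta/6$.

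Choose $U$ so that, with probability greater than $1/2-\eta/3$, the event $E_a$ occurs by time $U$. This probability is a polynomial in $p$, so the strict inequality persists for some $p\in(1/2,3/4]$. For this $p$, the item $a$ is the unique most frequent item and $\Pr[A\cap B\cap E_a]>1/2-\eta$. Steps 1 and 3 complete the proof. □

The stream in Theorem 2 is chosen after $R$. If instead we fix the distribution and a clear top $K$ itemset $X$, then stored pruning succeeds with probability tending to 1 as $R\to\infty$.

Indeed, the time $t_1$ supplied by (1) is almost surely finite and does not depend on $R$. If $t_1\le R$, then $X$ is admitted in the first batch. Its counter is then exact, while no other counter exceeds the corresponding count. So $X$ is never removed, and (2) applies.

### 4.2. A repair

The next theorem holds for every batch size. As usual in sequential elimination, we divide the permitted error among all competitors and all rounds.

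**Theorem 3.** *Let the transactions be i.i.d. over finitely many items, and let $X$ be a clear top $K$ itemset. Run Algorithm 1 with stored pruning, replacing $\lambda$ in the tests of the $j$-th batch by $\lambda_j=\ln(2j\sqrt N/\delta)$. With probability at least $1-\delta^2/2\ge(1-\delta)^2$, the itemset $X$ is returned at all sufficiently large times.*

**Proof:** Write $g_j(c)=c-\sqrt{8\lambda_jc}$. Fix $n=jR$ and an itemset $Y$ with $s(Y)\le s(X)$. Let $D$ be the number of the first $n$ transactions that contain exactly one of $X$ and $Y$. Given $D$, the difference $c_n(Y)-c_n(X)$ is a sum of $D$ independent $\pm1$ variables with nonpositive mean. By Hoeffding's inequality,

$$\Pr\left[c_n(Y)-c_n(X)>2\sqrt{\lambda_jD}\right]\le e^{-2\lambda_j}=\frac{\delta^2}{4Nj^2}.$$

The sum of these bounds over all $Y$ and $j$ is at most $\pi^2\delta^2/24<\delta^2/2$. Suppose that none of these events occurs. If $c_n(Y)>c_n(X)$, then $D\le2c_n(Y)$. So in all cases

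$$c_n(X)\ge g_j(c_n(Y))\qquad\text{whenever } n=jR \text{ and } s(Y)\le s(X). \tag{3}$$

Consider the first admission test, or a pruning at which $X$ has been in the pool since the first batch. The value of $X$ is $c_n(X)$, and every other value is at most the corresponding count. If $\kappa$ is the $K$-th largest value, then at least $K$ itemsets have count at least $\kappa$. One of them, say $Y$, has $s(Y)\le s(X)$.

The function $\max(g_j,0)$ is nondecreasing, so (3) gives $c_n(X)\ge g_j(\kappa)$, and $X$ passes. By induction, $X$ is admitted in the first batch and never removed. Almost surely (1) holds, hence so does (2), and $X$ is eventually always returned. □

## 5. Related work

The algorithm and Claim A are due to Wong and Fu (2006), who built on the Chernoff-based pruning of Yu et al. (2004). Their proof already observes that an itemset which is never pruned has an asymptotically correct recorded support. The last paragraph of our proof of Theorem 1 extends that observation to an itemset that is pruned finitely often. We know of no other proof of Claim A.

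The work closest in spirit to Theorem 1 is Ben Basat et al. (2016). For a different algorithm, they ask that the top items of an i.i.d. stream be identified eventually with probability 1. They also rely on frequent items being admitted sooner or later.

Section 4 uses known ideas. Repeating a test at a fixed level eventually rejects a true hypothesis, as discussed by Robbins (1952) and Anscombe (1954). This is the source of Step 4 in Theorem 2. The union bound over competitors and rounds in Theorem 3 is that of racing and successive elimination (Maron and Moore, 1993; Even-Dar et al., 2006). De Heide (2026) explains where the factor for competitors enters such arguments.

Pietracaprina et al. (2010) combine pairwise comparisons with a union bound to mine top $K$ itemsets from samples. Conditioning on the transactions in which two itemsets disagree is the device of McNemar (1947).

## 6. Conclusion

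For i.i.d. transactions and exact pruning, the Chernoff-based Algorithm eventually returns every clear top $K$ itemset with probability 1. The proof rests on three facts: the itemset is removed only finitely often, it is eventually admitted again, and the occurrences it has lost become negligible. Ties across the $K$-th place and stored pruning each invalidate the original bound. Under stored pruning, a slowly widening test restores that bound for clear top $K$ itemsets.
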